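# The Optimal Rate of Deterministic Splitting Methods for Mixed Equilibrium Problems on Bounded Symmetric Sets

Claude

*Autonomous unpublished manuscript*

We consider the equilibrium problem for the sum of two bounded monotone bifunctions on an infinite-dimensional, bounded, closed, convex set $C=-C$ in a Hilbert space. We determine the exponent of the best worst-case gap that a deterministic method can reach with $N$ calls to the separate resolvents, values and subgradients. If the span of $C$ is closed, the rate is $1/N$. Otherwise it is $N^{-\gamma+o(1)}$ with $\gamma=\max\{1-1/p,1/q\}\le 1/2$, where $p$ and $q$ are the best power types of smoothness and convexity, up to renorming, of the Banach space with unit ball $C$. Thus, on these sets, the usual qualification condition is necessary for any uniform rate better than $N^{-1/2}$, and a uniform rate exists if and only if that space is superreflexive.

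## 1. Introduction

In this paper, we measure the cost of replacing the resolvent of a sum of two bifunctions by the resolvents of its terms. We work with the class introduced by Cianciaruso, Marino, Muglia and Yao in [1, Lemma 3.5], following Blum and Oettli [2] and Combettes and Hirstoaga [3], and we add a normalization. Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$.

**Definition 1.1.** A pair $f,h:C\times C\to[-1,1]$ is *admissible* if

(i) both bifunctions vanish on the diagonal, are convex in the second variable and are monotone, that is, $f(x,y)+f(y,x)\le0$ and $h(x,y)+h(y,x)\le 0$;

(ii) $f$ is upper hemicontinuous in the first variable and lower semicontinuous in the second;

(iii) $h$ is weakly upper semicontinuous in the first variable.

The mixed equilibrium problem asks for $x\in C$ with $f(x,y)+h(x,y)\ge0$ for all $y\in C$. By Minty's lemma, its solutions are the zeros of

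$$\operatorname{gap}(x)=\sup_{y\in C}\,[f(y,x)+h(y,x)]\in[0,2]. \tag{1.1}$$

For example, if $\varphi_+,\varphi_-:C\to[0,1]$ are convex and lower semicontinuous, then

$$f(x,y)=\varphi_+(y)-\varphi_+(x),\qquad h(x,y)=\varphi_-(y)-\varphi_-(x) \tag{1.2}$$

is an admissible pair, and the gap is the excess of $\varphi_++\varphi_-$ over its minimum.

For $r>0$ and $x\in H$, the resolvent $T^g_rx$ of a bifunction $g$ is the point $a\in C$ such that

$$g(a,y)+\frac1r\langle y-a,a-x\rangle\ge0,\qquad\forall y\in C. \tag{1.3}$$

By [1, Lemma 3.5], whose coercivity hypothesis is vacuous on a bounded set, this point exists and is unique for $g=f$, $h$ and $f+h$. The hybrid algorithm of [1, Theorem 3.9] calls $T_r^{f+h}$ at every iteration. This is a very strong operation: the gap of $T_r^{f+h}0$ is $O(1/r)$, so a single call solves the problem to any prescribed accuracy. Usually only the two terms are tractable, which leads to the following model.

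**Definition 1.2.** A *splitting method* is a deterministic procedure that knows $C$, makes calls chosen in the light of earlier answers, and returns a point of $C$. Each call concerns one bifunction $g\in\{f,h\}$.

(i) A *resolvent call* returns $T_r^gx$, for any chosen $x\in H$ and $r>0$.

(ii) A *first-order call* returns $g(x,y)$, for chosen $x,y\in C$. If $y$ is an interior point in the sense of Section 2, it also returns some subgradient of $g(x,\cdot)$ at $y$.

We denote by $e_N$ the infimum, over methods with at most $N$ calls, of the worst gap of the output over all admissible pairs and all correct answers. We write $e_N^{\rm res}$ when only resolvent calls are allowed. Thus $e_N\le e_N^{\rm res}$.

Splitting methods for two bifunctions were studied by Moudafi [4] and Briceño-Arias [5]. The latter proved weak convergence of the Douglas–Rachford method when $\operatorname{span}(C-C)$ is closed. This is the qualification condition of Attouch and Brezis [6], and it fails, for instance, for every infinite-dimensional compact set. Ryu, Liu and Yin [7] analyzed the same method in finite dimensions when dual solutions need not exist. Ergodic $O(1/N)$ estimates, with constants depending on the Hilbert norm of a multiplier, are given in [8, 9]. Woodworth and Srebro [10] proved that this order is optimal for Lipschitz convex functions on a Euclidean ball. For subgradient methods, the dependence of the complexity on the geometry goes back to Nemirovsky and Yudin [11]. Srebro, Sridharan and Tewari [12] showed that martingale type governs the corresponding online problem.

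Here we find the exponent of $e_N$ for every infinite-dimensional symmetric $C$. It is $1$ under the qualification condition and at most $1/2$ without it, so that no exponent in between occurs. We also find the exact order of $e_N^{\rm res}$ for balls of Lebesgue and Sobolev spaces.

The upper estimates adapt known techniques [8, 9, 11–14], and the closed case is a variant of [8–10]. The main contribution is the lower estimate when the span is not closed. It uses a resisting oracle, as in [11], which hides a point and a functional at the same time and chooses its answer according to the size of $r$. The hidden objects come from long blocks of nearly extremal martingales, in the spirit of the blocking arguments of Maurey and Pisier [15].

## 2. Preliminaries

From now on $C=-C$, the space $E=\operatorname{span}C$ is infinite-dimensional, and $R=\sup_{x\in C}\|x\|$. Resolvents depend only on the projection of $x$ onto $\overline E$, so we may assume that $E$ is dense in $H$.

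With the gauge $\|\cdot\|_E$ of $C$, the space $E$ is a Banach space with unit ball $B_E=C$. We denote by $H_*$ the space $H$ with the norm

$$\|v\|_*=\sup_{x\in C}\langle v,x\rangle\le R\|v\|.$$

By the bipolar theorem, the dual of $H_*$ is $E$. Hence, if $(X,Y)$ is $(E,H_*)$ or $(H_*,E)$, the ball $B_Y$ is weak\* dense in $B_{X^*}$. If $E$ is reflexive, then $H_*$ is norm dense in $E^*$.

A point $y$ is *interior* if $\|y\|_E<1$. Every bounded convex function on $C$ has a subgradient in $E^*$ at such a point. These are the subgradients meant in Definition 1.2.

By (1.3) and monotonicity,

$$a=T^g_rx\quad\Longrightarrow\quad g(y,a)\le\frac1r\langle x-a,a-y\rangle,\qquad\forall y\in C. \tag{2.1}$$

We call a Banach space *$s$-smooth* (*$s$-convex*) if it has an equivalent norm whose modulus of smoothness (convexity) has power type $s$. Set

$$p=\sup\{s\in(1,2]:E\text{ is }s\text{-smooth}\},\qquad q=\inf\{s\in[2,\infty):E\text{ is }s\text{-convex}\},$$

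with $p=1$ and $q=\infty$ when these sets are empty.

For a nonzero normed space $X$, let $\tau_n(X)$ be the supremum of $\mathbb E\|M_n\|_X$ over $X$-valued martingales on finite probability spaces with $M_0=0$ and increments in $B_X$. This sequence is nondecreasing and subadditive, it is unchanged by completion of $X$, and $1\le\tau_n\le n$. Put

$$\alpha(X)=\limsup_{n\to\infty}\frac{\log\tau_n(X)}{\log n}\in[1/2,1].$$

**Lemma 2.1** (see [16, 17]). *Let $X$ be a Banach space, $1<s\le2$ and $s'=s/(s-1)$.*

(a) *If $X$ is $s$-smooth, then $\tau_n(X)=O(n^{1/s})$. Conversely, this estimate implies that $X$ is $s_0$-smooth for every $s_0\in(1,s)$.*

(b) *$X$ is $s$-smooth if and only if $X^*$ is $s'$-convex, and $X$ is $s'$-convex if and only if $X^*$ is $s$-smooth.*

(c) *$X$ is superreflexive if and only if it is $s$-smooth for some $s>1$, and if and only if it is $s'$-convex for some $s'<\infty$.*

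Part (a) is often stated with second moments. This makes no difference, since repeated use of Doob's inequality gives $\mathbb P(\|M_n\|_X>3j\tau_n)\le2^{-j}$. The lemma yields

$$\alpha(E)=1/p,\qquad\alpha(H_*)=1-1/q. \tag{2.2}$$

**Lemma 2.2** (see [18]). *For each $n$, every normed space of sufficiently large dimension contains vectors $u_1,\dots,u_n$ such that $\frac12\|c\|_2\le\|\sum c_iu_i\|\le\|c\|_2$ for all $c\in\mathbb R^n$.*

**Lemma 2.3** (see [19]). *If a martingale in a Hilbert space starts at $0$ and has increments of norm at most $b$, then*

$$\mathbb P\Big(\max_{i\le n}\|M_i\|\ge\lambda\Big)\le2\exp\big(-\lambda^2/(2nb^2)\big).$$

The next lemma is a form of the link between martingales and regret bounds. We include its short proof.

**Lemma 2.4** (see [12, 13]). *Given $X$ and $n$, there is a rule choosing $y_i\in B_{X^*}$ from $w_1,\dots,w_{i-1}$ such that, for all $w_1,\dots,w_n\in B_X$,*

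$$\Big\|\sum_{i=1}^nw_i\Big\|_X\le2\tau_n(X)+\sum_{i=1}^n\langle y_i,w_i\rangle .$$

*Proof.* Let $\Phi_j(x)=\sup\mathbb E\|x+2M_j\|_X$, over the martingales used to define $\tau_j$. This function is $1$-Lipschitz. If $w$ is a finitely valued random vector in $B_X$, concatenation of martingales gives

$$\mathbb E\Phi_j(x+w)\le\mathbb E\Phi_j(x+w-\mathbb Ew)+\|\mathbb Ew\|_X\le\Phi_{j+1}(x)+\|\mathbb Ew\|_X .$$

So the concave envelope of $w\mapsto\Phi_j(x+w)-\Phi_{j+1}(x)$ on $B_X$ lies below the norm. The Hahn–Banach sandwich theorem gives $y\in B_{X^*}$ with $\Phi_j(x+w)\le\Phi_{j+1}(x)+\langle y,w\rangle$ on $B_X$. Use this with $j=n-i$ and $x=w_1+\dots+w_{i-1}$, and add the inequalities. □

## 3. Main Theorem

**Theorem 3.1.** *Let $C=-C$ be a bounded closed convex subset of a real Hilbert space $H$, with infinite-dimensional span $E$. Put $\gamma=\max\{1-1/p,1/q\}$.*

(i) *Suppose that $E$ is closed in $H$, and choose $\rho>0$ with $\{x\in E:\|x\|\le\rho\}\subset C$. Then, for all $N\ge1$,*

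$$\frac{\rho}{8RN}\le e_N\le e_N^{\rm res}\le\frac{3R}{\rho N}.$$

(ii) *Suppose that $E$ is not closed in $H$. Then $e_N\ge10^{-5}N^{-\gamma}$ for all $N\ge1$, and $e_N=N^{-\gamma+o(1)}$.*

(iii) *If $E$ is $s$-smooth, then $e_N^{\rm res}=O(N^{1/s-1})$. If $E$ is $s$-convex, then $e_N=O(N^{-1/s})$.*

*The lower estimates already hold for pairs (1.2) in which $\varphi_\pm$ are maxima of finitely many continuous affine functions.*

*Proof.* Steps 1–3 give the upper estimates, and Steps 4–7 the lower ones.

**Step 1.** *Suppose that $a,b\in C$ satisfy*

$$f(y,a)+h(y,b)+\|a-b\|_E\le\eta,\qquad\forall y\in C, \tag{3.1}$$

*where $\eta\ge0$. Then $x=(a+b)/(2+\|a-b\|_E)$ has gap at most $\eta$.*

We may assume $a\ne b$. Put $t=\|a-b\|_E/2$ and $c=(b-a)/(2t)\in C$. Then $x=(a+tc)/(1+t)=(b-tc)/(1+t)$. By convexity,

$$(1+t)[f(y,x)+h(y,x)]\le f(y,a)+h(y,b)+2t\le\eta .$$

**Step 2.** *The upper estimate in (i) holds.*

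Here $E=H$. Take $r=R\rho$ and $b_0=v_0=0$, and run the alternating direction method

$$a_i=T_r^f(b_{i-1}-rv_{i-1}),\quad b_i=T_r^h(a_i+rv_{i-1}),\quad v_i=v_{i-1}+\frac{a_i-b_i}r .$$

For $y\in C$ and $v\in H$, (2.1) gives

$$\begin{aligned}
&f(y,a_i)+h(y,b_i)+\langle v,a_i-b_i\rangle\\
&\quad\le r\langle v-v_i,v_i-v_{i-1}\rangle+\tfrac1r\langle b_{i-1}-b_i,b_i-y\rangle+\langle b_{i-1}-b_i,v_i-v_{i-1}\rangle\\
&\quad\le\tfrac r2\big(\|v-v_{i-1}\|^2-\|v-v_i\|^2\big)+\tfrac1{2r}\big(\|y-b_{i-1}\|^2-\|y-b_i\|^2\big).
\end{aligned}$$

Average over $i\le n$ and take the supremum over $\|v\|_*\le1$, noting that such $v$ satisfy $\|v\|\le1/\rho$. The means of the $a_i$ and of the $b_i$ satisfy (3.1) with $\eta=R/(\rho n)$. Take $n=\lfloor N/2\rfloor$; the case $N=1$ is trivial.

**Step 3.** *Assertion (iii) holds, and $e_N\le N^{-\gamma+o(1)}$.*

Under either hypothesis of (iii), $E$ is reflexive.

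First use Lemma 2.4 with $X=E$. Given $y_i\in B_{E^*}$, choose $v_i\in H$ within $1/(4n)$ of $y_i$ in $E^*$. With $r=nR^2$, put

$$a_i=T_r^f(-rv_i),\qquad b_i=T_r^h(rv_i),\qquad w_i=(a_i-b_i)/2 .$$

Since $\langle a,y-a\rangle\le R^2/4$ for $y\in C$, (2.1) gives

$$f(y,a_i)+h(y,b_i)\le-\langle v_i,a_i-b_i\rangle+\frac1{2n}\le-2\langle y_i,w_i\rangle+\frac1n .$$

So the means satisfy (3.1) with $\eta=(4\tau_n(E)+1)/n$, and

$$e^{\rm res}_{2n}\le5\tau_n(E)/n. \tag{3.2}$$

Next use Lemma 2.4 with $X=E^*$, so that $y_i\in C$. Put $F=f+h$ and $\eta=2\tau_n(E^*)/n$, and suppose that $\eta<1/2$. At $x_i=(1-\eta)y_i$, two calls give $g_i\in E^*$ with $F(x_i,\cdot)\ge\langle g_i,\cdot-x_i\rangle$ on $C$. If $g_i=0$, then $x_i$ is a solution. Otherwise let $\lambda_i=1/\|g_i\|_{E^*}$ and $w_i=-\lambda_ig_i$.

Apply the subgradient inequality at $(1-\eta)y+\eta u$ and take the supremum over $u\in C$. Convexity and monotonicity give

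$$(1-\eta)F(y,x_i)\le(1-\eta)\langle g_i,y_i-y\rangle-\eta\|g_i\|_{E^*}+2\eta .$$

By Lemma 2.4, $\sum\lambda_i\langle g_i,y_i-y\rangle\le\eta n$. Hence $\sum\lambda_ix_i/\sum\lambda_i$ has gap at most $2\eta/(1-\eta)\le4\eta$. This bound is trivial if $\eta\ge1/2$, so

$$e_{2n}\le8\tau_n(E^*)/n. \tag{3.3}$$

Lemma 2.1, (3.2) and (3.3) prove (iii). The estimate $e_N\le N^{-\gamma+o(1)}$ follows if $\gamma>0$, and it is trivial if $\gamma=0$.

**Step 4.** *The lower estimate in (i) holds.*

We first fix rules that will also be used later. Given a method, we answer its calls while building a pair (1.2). For such a pair, a resolvent call asks for the minimizer over $C$ of $\varphi_\sigma+\|\cdot-x\|^2/(2r)$, where $\sigma\in\{+,-\}$.

We replace each first-order call by two *evaluations*, each giving the value and a subgradient of $\varphi_\sigma$ at one point. When the method returns $\hat x$, we evaluate both functions at $\hat x$. There are thus at most $k=2N+2$ rounds.

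Initially $\varphi_\pm=0$ and $Q_\pm=\emptyset$. In a round concerning $\varphi_\sigma$ we choose a continuous affine function $m$ on $H$ with

$$m\le1\ \text{ on }C,\qquad m\le\varphi_\sigma\ \text{ on }Q_\sigma . \tag{3.4}$$

We replace $\varphi_\sigma$ by $\max\{\varphi_\sigma,m\}$ and answer correctly for this new function, using the slope of an active piece as subgradient. Then we add to $Q_\sigma$ the *point of the round*, which is the evaluated point or the value of the resolvent.

The functions only increase, and they never change at points already in $Q_\sigma$. Therefore all answers remain correct for the final functions.

Now let $E=H$, $\varepsilon=\rho/(4Rk)$ and $\lambda=\rho/\sqrt k$, and start with $z=\xi=0$. In each round choose a unit vector $u$ orthogonal to $Q_+\cup Q_-$ and to the earlier choices. Replace $(z,\xi)$ by $(z+\lambda u,\xi+\mu u)$, where $\mu$ is chosen so that the new pair satisfies $\langle\xi,z\rangle=-\sigma\varepsilon$. Then $|\mu|\le2\varepsilon/\lambda$, so always $\|z\|\le\rho$ and $\|\xi\|\le1/(2R)$.

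Take $m=\varepsilon+\sigma\langle\xi,\cdot\rangle$. By the orthogonality, the relations

$$\varphi_\sigma(z)=0,\qquad\varphi_\sigma(a)\ge\varepsilon+\sigma\langle\xi,a\rangle\quad(a\in Q_\sigma)$$

persist for both signs, and (3.4) holds. At the end $\hat x\in Q_+\cap Q_-$, so $\operatorname{gap}(\hat x)\ge2\varepsilon\ge\rho/(8RN)$.

In the next two steps $(X,Y)$ is $(E,H_*)$ or $(H_*,E)$, $k\ge2$ is an integer, and

$$\theta_X=k^{\alpha(X)-1}/800 .$$

**Step 5.** *For all $\delta>0$ and $\Lambda\ge1$ there are a finite probability space, a filtration $(\mathcal F_j)_{j=0}^k$ with $\mathcal F_0$ trivial, adapted $X$-valued vectors $w_1,\dots,w_k$, an event $G$ of positive probability, and a map $y:G\to B_Y$ such that*

(a) *on $G$, we have $\|w_j\|_X\le1$ and $\langle w_j,y\rangle>4\theta_X$ for all $j$;*

(b) *$\mathbb P(|\langle w_j,u\rangle|>\delta\mid\mathcal F_{j-1})\le\mathbb P(G)/\Lambda$ for all $u\in B_Y$ and all $j$;*

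(c) *if $X=E$ and $E$ is not closed, then the Hilbert norms satisfy $\|w_j\|\le\delta$ on $G$.*

By weak\* density, it is enough to find $y$ with values in $B_{X^*}$.

*Case $\alpha(X)=1/2$.* In the situation of (c), we first find subspaces of any finite dimension $d$ on which $\|\cdot\|\le\delta\|\cdot\|_E$. The two norms are inequivalent on every $E$-closed subspace of finite codimension, since otherwise $E$ would be closed in $H$. So we can choose unit vectors $x_1,\dots,x_d$ of $E$ and norming functionals $x_i^*$ such that $\|x_i\|\le2^{-d}\delta$ and $x_l^*(x_i)=0$ for $l<i$. If $\|\sum c_ix_i\|_E\le1$, induction gives $|c_i|\le2^{i-1}$, and therefore $\|\sum c_ix_i\|\le\delta$.

Take $u_1,\dots,u_n\in X$ from Lemma 2.2, inside such a subspace if (c) is required. Let the $w_j$ be independent and uniform on $\{u_1,\dots,u_n\}$, and let $G$ be the whole space.

Consider the functional equal to $1/(2\sqrt k)$ on the selected $u_i$ and to $0$ on the others. It has norm at most $1$ on the span of the $u_i$, and a Hahn–Banach extension gives (a). Since $\sum_i\langle u_i,u\rangle^2\le1$, the probability in (b) is at most $1/(n\delta^2)$. It suffices to take $n$ large.

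*Case $\alpha=\alpha(X)>1/2$.* Choose $\beta\in(1/2,\alpha)$ with $k^\beta\ge k^\alpha/2$. The sequence $\tau_{k^i}k^{-i\beta}$ is unbounded. Hence there are arbitrarily large integers $L$ such that, with $n=kL$,

$$\tau_n\ge k^\beta\tau_L,\qquad\tau_n\ge n^\beta,\qquad\tau_L\ge\tau_n/k\ge n^\beta/k . \tag{3.5}$$

Take a martingale as in the definition of $\tau_n$, with its natural filtration, such that $\mathbb E\|M_n\|_X\ge3\tau_n/4$. Keep it constant after time $n$.

Let $S_0=0$, and let $S_{i+1}$ be the first time $l>S_i$ at which $l=S_i+L$ or $\|M_l-M_{S_i}\|_X>2\tau_L$. On each interval $[S_i,S_{i+1}]$ the path has diameter at most $6\tau_L$. Let $\nu$ be the number of indices $i$ with $S_i<n$. At most $k$ of them satisfy $S_{i+1}-S_i=L$. By Doob's inequality, this equality has conditional probability at least $1/2$ given the past at time $S_i$. Thus $\mathbb E\nu\le2k$.

Put $\mu=\tau_n/(16k)$, which is at least $1$ for large $n$. The variable $\|M_n\|_X-2\mu(\nu+2k)$ has mean at least $\tau_n/4$ and is at most $n$. So it is positive with probability at least $1/(4n)$.

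Fix an outcome for which it is positive, and let $y\in B_{X^*}$ norm $M_n$. The first times at which $\langle M_l,y\rangle$ reaches the levels $0,2\mu,4\mu,\dots$ define $\nu+2k$ consecutive intervals, on each of which it increases by at least $\mu$. At most $\nu$ of these intervals contain some $S_i$ in their interior. Hence there are times $l_1<l_1'\le l_2<\dots\le l_k<l_k'\le n$ such that

$$w_j=\frac{M_{l_j'}-M_{l_j}}{6\tau_L}\quad\text{satisfies}\quad\|w_j\|_X\le1,\quad\langle w_j,y\rangle\ge\frac{\tau_n}{96k\tau_L}\ge\frac{k^{\alpha-1}}{192}>4\theta_X . \tag{3.6}$$

In the situation of (c), discard the outcomes with $\max_l\|M_l\|>3\delta\tau_L$. By Lemma 2.3 and (3.5), their probability is at most $2\exp(-cn^{2\beta-1})$, with $c>0$ independent of $n$.

The times in (3.6) depend on the outcome, but there are at most $(n+1)^{2k}$ choices for them. So, for large $n$, one fixed choice works on a set $G$ of the remaining outcomes with

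$$\mathbb P(G)\ge(8n)^{-1}(n+1)^{-2k}.$$

With these fixed times, define $w_j$ on the whole space by the formula in (3.6), and let $\mathcal F_j$ be the $\sigma$-algebra at time $l_j'$. Then (a) and (c) hold. Lemma 2.3, applied conditionally to a scalar martingale, bounds the probability in (b) by $2\exp(-18\delta^2n^{2\beta-1}/k^2)$. For large $n$ this is smaller than $\mathbb P(G)/\Lambda$.

**Step 6.** *Let $\delta>0$ and let $D\subset B_X$ be finite. There are finite sets $W\subset B_X$ and $\emptyset\ne V\subset B_Y$, with $|\langle x,y\rangle|\le\delta$ on $D\times V$, for which any adaptively chosen sequence of $k$ operations of the following two kinds can be carried out.*

- **Cut.** *We announce $\bar y\in\operatorname{conv}V$. Then, given any $x\in X$, we replace $V$ by a nonempty subset on which $\langle x,y-\bar y\rangle\le\delta\|x\|_X$.*
- **Probe.** *Given at most $k$ elements $u\in Y$, we announce $w\in W$ with $|\langle w,u\rangle|\le\delta\|u\|_Y$ for each of them. We replace $V$ by a nonempty subset on which $\langle w,y\rangle\ge\theta_X$.*

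*If $X=E$ and $E$ is not closed, we can also require $\|w\|\le\delta$ for all $w\in W$.*

We may assume $\delta\le\theta_X$. Apply Step 5 with $\Lambda=4kK(3/\delta)^k$, where $K=\lceil2/\delta\rceil^{|D|}$.

Divide $G$ into at most $K$ classes, on each of which every $\langle x,y\rangle$ with $x\in D$ varies by at most $\delta$. Take a most probable class and a value $y_0$ of $y$ on it. Remove the outcomes with $|\langle w_j,y_0\rangle|>\delta$ for some $j$. By (b), the remaining set $G'$ has probability at least $\mathbb P(G)/(2K)$.

Replace $y$ by $(y-y_0)/2$. On $G'$ we now have $|\langle x,y\rangle|\le\delta$ for $x\in D$, and $\langle w_j,y\rangle\ge\theta_X$ for all $j$. Let $W$ consist of all values of the $w_j$ on $G'$.

During the operations we shrink $G'$ and keep $V=y(G')$. After $j$ probes, $G'$ will lie in an atom $B$ of $\mathcal F_j$. We show that each operation multiplies $\pi=\mathbb P(G'\mid B)$ by at least $\delta/3$. By the choice of $\Lambda$, this keeps $\pi\ge2k\mathbb P(G)/\Lambda$ throughout.

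For a cut, announce $\bar y=\mathbb E(y\mid G')$. If $\|x\|_X=1$, then $\langle x,y-\bar y\rangle$ has mean zero on $G'$ and is at least $-2$. By Markov's inequality, it is at most $\delta$ on a fraction at least $\delta/(2+\delta)\ge\delta/3$ of $G'$.

For a probe, remove the outcomes on which $w_{j+1}$ violates one of the required inequalities. By (b), they have conditional probability at most $k\mathbb P(G)/\Lambda\le\pi/2$. In some atom of $\mathcal F_{j+1}$ inside $B$, the remainder has conditional probability at least $\pi/2$. Pass to this atom and announce the value of $w_{j+1}$ on it.

**Step 7.** *The lower estimate in (ii) holds.*

We follow the rules of Step 4, with

$$k=2N+2,\qquad\theta=\min\{\theta_E,\theta_{H_*}\}=\frac{k^{-\gamma}}{800},\qquad\varepsilon=\frac\theta{32},\qquad\delta=\frac\varepsilon{8k}.$$

The value of $\theta$ comes from (2.2).

Apply Step 6 twice. First take $X=H_*$, tolerance $\delta$ and $D=\emptyset$. Write $Z\subset C$ for the resulting set $V$. Since there are finitely many possible probes $s$, we can fix $r_0>0$ such that $\sqrt{r_0}\,\|s\|\le\delta$ for all of them.

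Then take $X=E$, $D=Z$ and tolerance

$$\delta'=\frac{\delta}{2+(R^2+R)/r_0}.$$

Write $\Xi\subset B_{H_*}$ for the resulting set $V$. Its probes $t\in C$ satisfy $\|t\|\le\delta'$. Moreover $|\langle\xi,z\rangle|\le\delta$ on $\operatorname{conv}\Xi\times\operatorname{conv}Z$.

Each round uses one operation on $Z$ and one on $\Xi$. We show that, after $j$ rounds and for both signs,

$$\varphi_\sigma(z/4)\le2j\delta\qquad(z\in Z), \tag{3.7}$$

$$\varphi_\sigma(a)\ge\varepsilon-2j\delta+\frac\sigma4\langle\xi,a\rangle\qquad(a\in Q_\sigma,\ \xi\in\Xi). \tag{3.8}$$

These hold for $j=0$. They pass to convex hulls of $Z$ and $\Xi$, and they survive the shrinking of these sets. Suppose that they hold for some $j<k$ and that the next round concerns $\varphi_\sigma$.

*Case 1: an evaluation at $y$, or a resolvent call at $x$ with $r<r_0$.* For a resolvent call let $y=P_Cx$ be the metric projection of $x$. Announce $\bar\xi$ for a cut of $\Xi$. Probe $Z$ with the list $Q_\sigma\cup\{y\}$, obtaining $s$, and take

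$$m=\varepsilon-(2j+1)\delta+\tfrac14\langle\sigma\bar\xi-s,\cdot\rangle .$$

Then $m\le\varepsilon+1/2\le1$ on $C$. Also $m\le\varphi_\sigma$ on $Q_\sigma$, by (3.8) and the choice of $s$. So (3.4) holds. For $z$ in the new set $Z$ we have $m(z/4)\le\varepsilon+(\delta-\theta)/16\le0$, which preserves (3.7).

Let $a$ be the point of the round. For an evaluation, $a=y$. For a resolvent call, (1.3) gives $\langle x-a,y-a\rangle\le r$, while $\langle x-y,a-y\rangle\le0$. Adding these, we get $\|a-y\|^2\le r_0$. In both cases $|\langle s,a\rangle|\le2\delta$.

Complete the cut of $\Xi$ with the vector $\sigma a$. For the remaining $\xi$,

$$\varphi_\sigma(a)\ge m(a)\ge\varepsilon-(2j+1)\delta-\frac\delta2-\frac\delta4+\frac\sigma4\langle\xi,a\rangle .$$

This gives (3.8) for $j+1$.

*Case 2: a resolvent call at $x$ with $r\ge r_0$.* We will use the following consequence of symmetry: if an affine function is at most $1$ on $C$ and its slope $v$ satisfies $\|v\|_*>2$, then it is negative on $C/2$. Call such a function *steep*.

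Announce $\bar z$ for a cut of $Z$. Probe $\Xi$ with $x$ and the nonzero slopes of the pieces of $\varphi_\sigma$, obtaining $t$. Put

$$g=(\bar z-\sigma t)/4\in C/2,\qquad b=(2j+1)\delta .$$

Steep pieces of $\varphi_\sigma$ are negative at $g$. The other pieces change by at most $\delta'/2$ between $\bar z/4$ and $g$. So (3.7) gives $\varphi_\sigma(g)\le b$.

Let $U:C\to[0,1]$ be the largest convex function such that

$$U\le1\ \text{ on }C,\qquad U\le\varphi_\sigma\ \text{ on }Q_\sigma,\qquad U(g)\le b . \tag{3.9}$$

It is the lower boundary of the weakly compact convex hull of $C\times\{1\}$ and finitely many points, so it is lower semicontinuous. We have $\varphi_\sigma\le U$. We also have

$$\varepsilon-2j\delta+\frac\sigma4\langle\xi,\cdot\rangle\le U\qquad(\xi\in\Xi). \tag{3.10}$$

Indeed, the left side is at most $1$ on $C$ and at most $\varphi_\sigma$ on $Q_\sigma$, and at $g$ it is at most $\varepsilon+(\delta-\theta)/16\le0$.

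Let $a$ minimize $U+\|\cdot-x\|^2/(2r)$ over $C$, and take

$$v=(x-a)/r,\qquad m=U(a)+\langle v,\cdot-a\rangle .$$

Then $m\le U$ on $C$, so (3.4) holds. The new $\varphi_\sigma$ lies between $m$ and $U$. Therefore $a$ is the point of the round and $\varphi_\sigma(a)=U(a)$. By (3.10), inequality (3.8) is preserved.

Complete the cut of $Z$ with $v$. If $m$ is steep, (3.7) is preserved. Otherwise $\|v\|_*\le2$, so $\|x\|_*/r\le2+R^2/r_0$ and

$$|\langle v,t\rangle|\le\frac{\delta'\|x\|_*+R\|t\|}{r}\le\delta .$$

For the remaining $z$ it follows that

$$m(z/4)=m(g)+\frac\sigma4\langle v,t\rangle+\frac14\langle v,z-\bar z\rangle\le b+\frac\delta4+\frac\delta2\le(2j+2)\delta .$$

This completes the induction.

At the end $\hat x\in Q_+\cap Q_-$, and both $Z$ and $\Xi$ are nonempty. Adding (3.8) for the two signs gives $(\varphi_++\varphi_-)(\hat x)\ge2\varepsilon-4k\delta$. By (3.7), the minimum of $\varphi_++\varphi_-$ is at most $4k\delta$. Since $\gamma\le1/2$,

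$$\operatorname{gap}(\hat x)\ge\varepsilon=\frac{(2N+2)^{-\gamma}}{25600}\ge10^{-5}N^{-\gamma}.$$

Together with Step 3, this proves (ii). □

**Corollary 3.2.** *Let $C$ be as in Theorem 3.1. The following statements hold for $e_N$, and also with $e_N^{\rm res}$ in its place.*

(a) *$E$ is closed in $H$ if and only if $e_N=O(1/N)$, and if and only if $\liminf_N\sqrt N\,e_N=0$.*

(b) *$e_N\to0$ if and only if $E$ is superreflexive. Otherwise $e_N\ge10^{-5}$ for every $N$.*

*Proof.* Part (a) follows from (i), (ii) and $\gamma\le1/2$. If $E$ is superreflexive, Lemma 2.1 and (iii) give $e_N^{\rm res}\to0$. If it is not, then it is not closed in $H$ and $\gamma=0$, so (ii) applies. □

**Remark 3.3.** For pairs (1.2), a proximal step for $f(x,\cdot)$ or $h(x,\cdot)$ is a resolvent call. So the lower estimates also cover splitting methods of extragradient type. Moreover, the subdifferential sum rule holds for each pair constructed above. The existence of a multiplier for every individual problem therefore does not restore a uniform rate $1/N$.

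**Remark 3.4.** If a method makes no resolvent calls, only Case 1 of Step 7 occurs. We may then take $\Xi=\{0\}$ and $\theta=\theta_{H_*}$, whether or not $E$ is closed. This gives the lower estimate $10^{-5}N^{-1/q}$, on functions that are $1$-Lipschitz for $\|\cdot\|_E$. By (3.3), the exponent is sharp. Thus the martingale exponent, known to govern the online problem [12], also governs deterministic minimization of one convex function over $C$. For lower estimates in terms of independent signs, see [20].

For methods that use resolvents only, Theorem 3.1 determines the exponent in the nonclosed case whenever $1-1/p\ge1/q$. The next theorem covers the classical spaces in which this inequality fails.

**Theorem 3.5.** *Let $C$ be as in Theorem 3.1, and suppose that $E$ contains an isomorphic copy of $\ell_s$, where $1\le s<2$. Then $e_N^{\rm res}\ge cN^{1/s-1}$, with $c>0$ independent of $N$.*

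*Proof.* Choose a linear map $J:\ell_s\to E$ and $\kappa\in(0,1]$ with $\kappa\|u\|_s\le\|Ju\|_E\le\|u\|_s$. Let $d$ be the image of the first basis vector. By averaging over signs, some signed sum of the images of any $n$ basis vectors has Hilbert norm at most $R\sqrt n$. Since $s<2$, there are normalized blocks, supported arbitrarily far out, whose images are arbitrarily small in $H$.

Put $\theta=\kappa N^{1/s-1}/2$, $\varepsilon=\theta/8$ and $\delta=\varepsilon/(2N)$. We use the rules of Step 4 without the final evaluations, and we keep $\varphi_\sigma(\pm d/2)\le j\delta$ after $j$ rounds.

Suppose that round $j$ is a call at $(x,r)$ for $\varphi_\sigma$. Let $t_j$ be the image of a normalized block supported beyond the first coordinate and all earlier blocks. Choose it so small in $H$ that $|\langle v,t_j\rangle|\le\delta$ for all earlier slopes $v$ and for all $v$ with $\|v\|\le(\|x\|+R)/r$.

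At the two points $g_\pm=(\pm d-\sigma t_j)/2$ we have $\varphi_\sigma\le(j-\frac12)\delta$. Define $U$ as in (3.9), with the last condition replaced by $U(g_\pm)\le(j-\frac12)\delta$. Obtain $a$ and $m$ from $U$ as in Step 7. Then (3.4) holds, $a$ is the point of the round, $\varphi_\sigma(a)=U(a)$, and $m(\pm d/2)\le j\delta$.

After the last round, consider two functionals on the span of $d$ and the $t_j$. The first vanishes at $d$ and equals $\theta$ at each $t_j$; its norm is at most $1/2$. The second equals $1$ at $d$ and vanishes at each $t_j$; its norm is at most $1/\kappa$. The restrictions of elements of $B_{H_*}$ to this finite-dimensional space form a dense convex subset of its dual ball, so they include the open ball. Hence the two functionals are represented by $\xi,\zeta\in H$ with $\|\xi\|_*\le1$ and $\|\zeta\|_*\le2/\kappa$.

Choose $\omega\in\{-1,1\}$ with $\omega\langle\zeta,\hat x\rangle\ge0$, and put

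$$m_\sigma=\varepsilon\big(1+2\omega\langle\zeta,\cdot\rangle\big)+\frac\sigma2\langle\xi,\cdot\rangle .$$

Since $\varepsilon\le\kappa/16$, we have $m_\sigma\le1$ on $C$. At every point $g_\pm$ used for $\varphi_\sigma$ we have $m_\sigma\le2\varepsilon-\theta/4=0$. By induction over the rounds, $m_\sigma$ lies below each function $U$ used for $\varphi_\sigma$, and therefore below $\varphi_\sigma$ on $Q_\sigma$.

So we may replace $\varphi_\sigma$ by $\max\{\varphi_\sigma,m_\sigma\}$ without changing any answer. The sum of the two functions is now at least $2\varepsilon$ at $\hat x$ and at most $2N\delta=\varepsilon$ at $-\omega d/2$. Thus $\operatorname{gap}(\hat x)\ge\varepsilon$. □

**Corollary 3.6.** *Let $C$ be the unit ball of one of the following spaces:*

(1) *$\ell_s$ in $H=\ell_2$, with $1<s<2$;*

(2) *$L^s(0,1)$ in $H=L^2(0,1)$, with $2<s<\infty$;*

(3) *$W_0^{m,s}(\Omega)$ in $H=L^2(\Omega)$, where $\Omega\subset\mathbb R^d$ is nonempty, bounded and open, $m\ge1$ is an integer, $1<s<\infty$, and the embedding is continuous.*

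*Then*

$$e_N\asymp N^{-1/2},\qquad e_N^{\rm res}\asymp N^{-\min\{1/2,\,1-1/s\}}.$$

*For the unit balls of $\ell_1$ in $\ell_2$ and of $L^\infty(0,1)$ in $L^2(0,1)$, we have $e_N\ge10^{-5}$ for all $N$.*

*Proof.* Each space in (1)–(3) is a proper dense subspace of $H$. It is isomorphic to a subspace of an $L^s$ space, so it is $\min\{s,2\}$-smooth and $\max\{s,2\}$-convex. It also contains $\ell_s$, spanned by disjointly supported elements. Apply Theorems 3.1 and 3.5. The last assertion follows from Corollary 3.2. □

**Remark 3.7.** For $1<s<2$, the unit ball of $\ell_s\oplus L^{s'}(0,1)$ in $\ell_2\oplus L^2(0,1)$ has $p=s$ and $q=s'$, and so $e_N\asymp N^{1/s-1}$. Hence the exponents that occur in Theorem 3.1 form exactly the set $[0,1/2]\cup\{1\}$.

**Remark 3.8.** The upper estimates also bound the cost of the joint resolvent used in [1]. Given $x\in H$ and $r>0$, put

$$\tilde f(z,y)=f(z,y)+\frac{\|y-x\|^2-\|z-x\|^2}{2r},\qquad K=1+\frac{R^2+4R\|x\|}{2r}.$$

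The pair $(\tilde f/K,h/K)$ is admissible, and

$$T^{\tilde f}_\lambda u=T^f_{r\lambda/(r+\lambda)}\Big(\frac{\lambda x+ru}{r+\lambda}\Big).$$

For $w=T_r^{f+h}x$, (1.3) gives $\tilde f(w,y)+h(w,y)\ge\|y-w\|^2/(2r)$. Consequently, $N$ separate resolvent calls produce $\hat x$ with

$$\|\hat x-T_r^{f+h}x\|^2\le4rK\,e_N^{\rm res}.$$

Our lower estimates concern the gap and deterministic methods on symmetric sets. We have not treated randomized methods or nonsymmetric sets, and we have not determined the exponent of $e_N^{\rm res}$ for every $E$.
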